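# The worst-case regret of bandwidth selection over all square integrable densities

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider kernel density estimation in $d$ dimensions, with an unrestricted bandwidth matrix and a suitably regular, spherically symmetric kernel of finite order $r$. Once the sample size $n$ exceeds a threshold depending only on the kernel, the expected integrated squared error of least squares cross-validation is within a factor $1+C\varepsilon_n$ of that of the best bandwidth, for every square integrable density. The density need not be smooth or bounded, and $C$ does not depend on it. Here $\varepsilon_n$ equals $n^{-d/(2d+4r)}$, $(n^{-1}\log n)^{1/4}$ or $n^{-1/4}$, according as $d<2r$, $d=2r$ or $d>2r$. No selector has worst-case regret of smaller order. The same guarantee holds for any bandwidth that passes a simple check. This leads to a data-based amount of presmoothing, under which smoothed cross-validation acquires the guarantee and keeps its known fast rates at smooth univariate densities.

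## 1 Introduction

Least squares cross-validation, CV, is due to Rudemo (1982) and Bowman (1984). Its main theoretical support is the theorem of Stone (1984), by which it is asymptotically optimal whenever the density and its one-dimensional marginals are bounded; see also Nolan and Pollard (1987). Its main defect is variability. For a smooth univariate density and a second order kernel, the relative error of the selected bandwidth is of order $n^{-1/10}$ (Hall and Marron 1987).

Hall, Marron and Park (1992) reduced this error to $n^{-1/2}$ by presmoothing the pairwise differences of the data. Their method is smoothed cross-validation, SCV, and the rate cannot be improved (Hall and Marron 1991). The gain requires extra smoothness, and their data-based amount of presmoothing is taken from a reference distribution. Loader (1999) showed how badly selectors that rely on a pilot can fail when the pilot is wrong.

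One aim of SCV was a justification that does not lean on asymptotics. Yet the limit theorems on both sides of this debate fix the density first. They give no sample size at which a method can be trusted without knowledge of that density. This suggests two questions. What can a selector guarantee, at a given sample size, for all densities at once? And must presmoothing be given up to obtain that guarantee?

Existing oracle inequalities do not answer the first question. Wegkamp (1999) obtained asymptotic optimality in expectation by data splitting, for bounded densities. The squared error bounds of Goldenshluger and Lepski (2011), Lerasle et al. (2016) and Lacour et al. (2017) involve the supremum of the density. For nested projection estimators the supremum can be replaced by the $L^2$ norm (Massart 2007, Chap. 7), but the remainder still depends on the density. Birgé (2014) treats unbounded densities by abstract model selection, and shows that in general the supremum does affect the risk. In $L^1$, Devroye and Lugosi (1996) cover every density, with limiting factor 3. For unrestricted bandwidth matrices, the analysis of CV and SCV by Duong and Hazelton (2005) assumes smoothness.

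We answer both questions, up to constant factors, for the kernels specified in Sect. 3. These include the Gaussian, Epanechnikov and biweight kernels. We assume of the density only that it is square integrable, without which the loss is infinite. The relative regret of CV then tends to zero uniformly in the density, even when the search is over all bandwidth matrices, and the rate is the best possible. For second order kernels this rate is $n^{-1/10}$ on the line, and it changes form in dimension four. Presmoothing can be retained without worsening the rate.

Section 2 explains the ideas, and Sect. 3 states the upper and lower bounds. Data-based presmoothing is treated in Sect. 4. The proofs are in Sect. 5.

## 2 Definitions and ideas

Write $R(g)=\int g^2$, and let $\mathcal F$ be the class of all densities $f$ on $\mathbb R^d$ with $R(f)<\infty$. Let $X_1,\dots,X_n$ be independent with density $f\in\mathcal F$. For $H$ in the set $\mathcal P$ of positive definite $d\times d$ matrices, put

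$$v(H)=(\det H)^{1/2},\qquad K_H(x)=v(H)^{-1}K(H^{-1/2}x),\qquad \hat f_H(x)=n^{-1}\sum_i K_H(x-X_i).$$

When $d=1$, $H$ is the square of the usual bandwidth $h$. The loss is $\mathrm{ISE}(H)=R(\hat f_H-f)$. With $V(H)=R(K)/\{nv(H)\}$, its mean is

$$M(H)=V(H)+R(K_H*f-f)-n^{-1}R(K_H*f).\tag{2.1}$$

Let $U_n\psi=\{n(n-1)\}^{-1}\sum_{i\ne j}\psi(X_i-X_j)$. The cross-validation criterion is

$$\mathrm{CV}(H)=R(\hat f_H)-2U_nK_H,\qquad\text{where}\quad R(\hat f_H)=V(H)+(1-n^{-1})U_n(K*K)_H .\tag{2.2}$$

### 2.1 Regret, and a check on the bandwidth

Bandwidths are selected from a nonempty cone $\mathcal C\subseteq\mathcal P$, that is, a set closed under positive scalar multiples. The scalar matrices, the diagonal matrices and $\mathcal P$ itself are examples. Put $m_0=\inf_{\mathcal C}M$. The two customary error criteria give two relative regrets for a selector $\hat H$:

$$\rho_1(\hat H,f)=\frac{EM(\hat H)-m_0}{m_0},\qquad \rho_2(\hat H,f)=\frac{E\{\mathrm{ISE}(\hat H)-\inf_{\mathcal C}\mathrm{ISE}\}}{m_0}.$$

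For a kernel of order $r$, define

$$\varepsilon_n=\begin{cases}n^{-d/(2d+4r)}&\text{if }d<2r,\\ (n^{-1}\log n)^{1/4}&\text{if }d=2r,\\ n^{-1/4}&\text{if }d>2r.\end{cases}$$

Say that $H\in\mathcal C$ *passes the check* if

$$\mathrm{CV}(H)\le\inf_{\mathcal C}\mathrm{CV}+\varepsilon_nV(H).\tag{2.3}$$

This condition involves only the data, and every minimizer of CV satisfies it.

### 2.2 Why the density drops out

A change of scale makes $R(f)=1$. The density of $X_1-X_2$ is then at most 1, however large $f$ may be, and this controls the quadratic part of the noise in CV. A kernel of finite order also has an unavoidable bias, so $m_0$ has a lower bound which is the same for all such $f$.

The supremum of $f$ normally enters through the linear part of the noise. We avoid it by using the risk curve itself. If some bandwidth has risk $m$, then $f$ is the sum of a function bounded by $C\varepsilon_n^2nm$ and a function of squared norm at most $Cm$. The second function may have tall peaks of many shapes. However, kernels of very different shapes are nearly orthogonal, so few bandwidth matrices can be strongly affected by those peaks.

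### 2.3 The critical dimension

The following heuristic explains the rate. Selection is hardest when two distinct bandwidths are nearly tied. The regret is then proportional to the relative error in the feature of $f$ that decides between them.

A feature spread over $n^{d/(d+2r)}$ kernel windows can be measured with relative error $n^{-d/(2d+4r)}$. A feature confined to a few windows matters once it holds about $n^{1/2}$ observations, and then the relative error is $n^{-1/4}$. The second kind is the harder when $d>2r$. When $d=2r$, features of all intermediate widths can be stacked, which produces the logarithm.

## 3 Main theorems

We impose two conditions on the kernel.

(3.1) $K$ is spherically symmetric and Lipschitz, $\int K=1$, $R(K)<2K(0)$, and $\{|K(x)|+|\nabla K(x)|\}e^{|x|^2/3}$ is essentially bounded.

(3.2) Writing the Fourier transform of $K$ as $k(|t|)$, we have $k(y)<1$ for $y>0$, and $1-k(y)\sim c_Ky^r$ as $y\to0$, where $c_K>0$ and $r\ge2$ is even.

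They hold with $r=2$ for every compactly supported, radially nonincreasing Lipschitz density. They also hold for the Gaussian-based kernel of each even order, for which $k(y)=e^{-y^2/2}\sum_{j<r/2}(y^2/2)^j/j!$.

**Theorem 3.1** *Assume* (3.1) *and* (3.2). *There are constants $n_0$ and $C$, depending only on $d$ and $K$, such that the following holds for all $n\ge n_0$, all cones $\mathcal C$ and all $f\in\mathcal F$. With probability one some bandwidth passes the check. If the selector $\hat H$ passes the check with probability one, then*

$$EM(\hat H)\le(1+C\varepsilon_n)m_0,\tag{3.3}$$

$$(1-C\varepsilon_n)m_0\le E\inf_{\mathcal C}\mathrm{ISE}\le E\,\mathrm{ISE}(\hat H)\le(1+C\varepsilon_n)m_0 .\tag{3.4}$$

*Moreover, for each $p\ge1$ there is a constant $C_p$, depending only on $d$, $K$ and $p$, such that*

$$P\{\mathrm{ISE}(\hat H)>(1+x\varepsilon_n)\inf_{\mathcal C}\mathrm{ISE}\}\le C_px^{-p},\qquad 1\le x\le\varepsilon_n^{-1}.\tag{3.5}$$

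*Remark 3.1.* Take $x=\varepsilon_n^{-1/2}$ and $p$ large in (3.5). By the Borel–Cantelli lemma, $\mathrm{ISE}(\hat H)/\inf_{\mathcal C}\mathrm{ISE}\to1$ almost surely for every $f\in\mathcal F$. For the present kernels, Stone's conclusion therefore needs neither of his boundedness assumptions, and it extends to unrestricted matrices.

*Remark 3.2.* The theorem has no additive remainder and uses no grid of bandwidths. It places no limit on the size or eccentricity of $H$.

**Theorem 3.2** *Assume* (3.1) *and* (3.2), *and let $\mathcal C=\mathcal P$. There are constants $c,C>0$, depending only on $d$ and $K$, such that for all sufficiently large $n$ and for $i=1,2$,*

$$c\,\varepsilon_n\le\inf_{\hat H}\sup_{f\in\mathcal F}\rho_i(\hat H,f)\le C\varepsilon_n ,$$

*where the infimum is over all selectors.*

*Remark 3.3.* Let $d=1$ and $r=2$. At a fixed smooth density the relative excess loss of CV is of order $n^{-1/5}$, the square of its relative bandwidth error (Hall and Marron 1987). In the worst case the regret itself is of order $n^{-1/10}$, and no form of presmoothing can improve on that order.

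*Remark 3.4.* For $r=2$ and a fixed smooth density, the relative bandwidth error of CV has order $n^{-d/(2d+8)}$, which improves with the dimension (Sain et al. 1994). The worst-case regret follows this exponent only up to $d=4$. The densities used in the lower bound are bounded and infinitely differentiable, but they depend on $n$.

*Remark 3.5.* Only the order of the minimax regret is determined, and our constants are not suited to numerical use. The lower bound concerns $\rho_1$ and $\rho_2$. We do not prove one for the mixed quantity $E\,\mathrm{ISE}(\hat H)/m_0-1$.

## 4 Data based presmoothing

With pilot kernel $L$, pilot bandwidth $G$, and $\delta_0$ the unit mass at zero, the criterion of Hall, Marron and Park (1992) reads

$$\mathrm{SCV}_G(H)=V(H)+U_n\{(K_H*K_H-2K_H+\delta_0)*L_G*L_G\}.\tag{4.1}$$

A reference choice of $G$ has no guarantee like (3.3). To see this, let $d=1$, let $K=L$ be Gaussian, and let $G=g^2$, where $g$ is a fixed multiple of $n^{-2/13}$ times the sample standard deviation. Take for $f$ the equal mixture of $N(0,w^2)$ and $N(1,w^2)$, fix $n$, and let $w\to0$. Whenever both components are sampled, $g$ stays away from zero. The last term of (4.1) is at most $C/g$ in modulus, so comparison with $h=g$ shows that the selected bandwidth is at least $cg/n$. Its risk is therefore asymptotic to $R(f)$, whereas $m_0\le Cn^{-4/5}R(f)$. The worst-case value of $\rho_1$ thus grows at least like $n^{4/5}$.

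The check provides a remedy. Start from any pilot $G_0$, for example a reference choice, and try $G_0,G_0/4,\dots,G_0/4^n$ in turn. Stop at the first $G$ whose SCV bandwidth passes (2.3). If there is none, use a minimizer of CV, or any other bandwidth that passes. Theorem 3.1 applies to the result.

The next theorem shows that an accurate first proposal is left alone.

**Theorem 4.1** *Assume* (3.1) *and* (3.2), *and let $\mathcal C=\mathcal P$. Let $f\in\mathcal F$ be fixed and have square integrable weak derivatives of order $r$. Then $M$ has a minimizer $H_0$ for all large $n$. If a selector $\check H$ satisfies*

$$H_0^{-1/2}\check HH_0^{-1/2}-I=o_p(\varepsilon_n^{1/2}),\tag{4.2}$$

*then $\check H$ passes the check with probability tending to one.*

For $d=1$ and $r=2$, condition (4.2) asks only for relative error $o_p(n^{-1/20})$. Under their smoothness assumptions, Hall, Marron and Park obtain $O_p(n^{-4/13})$ for the reference rule, in their (4.3), and $O_p(n^{-1/2})$ with a higher order pilot, in their Remark 3.3. The checked selector agrees with these selectors with probability tending to one, so it has the same limit distributions. With the Epanechnikov kernel, for instance, one selector is then root-$n$ consistent at sufficiently smooth, compactly supported densities and has regret of the minimax order over all of $\mathcal F$.

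## 5 Proofs

### 5.1 Preparatory lemmas

The constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $K$; a subscript indicates further dependence. We take $n\ge n_0$ throughout. Note that $\varepsilon_n\ge\max\{n^{-1/4},n^{-d/(2d+4r)}\}$. The Fourier transform of $g$ is $\tilde g$. Matrices carry the operator norm and the positive semidefinite order. For random variables, $\|Y\|_{(p)}=(E|Y|^p)^{1/p}$. It suffices to prove moment bounds for large $p$.

For positive semidefinite $H$ put

$$B(H)=(2\pi)^{-d}\int\min(1,t^THt)^r\,|\tilde f(t)|^2dt .$$

This function is continuous and increasing in $H$, and $B^{1/r}$ is subadditive by Minkowski's inequality. By (3.2), $R(K_H*f-f)\asymp B(H)$.

Replacing $X_i$ by $aX_i$ and $H$ by $a^2H$ preserves $\mathcal C$, and multiplies each of ISE, CV, $M$, $V$ and $B$ by $a^{-d}$. Except in Sect. 5.3, we therefore assume $R(f)=1$.

For bounded $g$, and bounded even $\psi$, define

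$$\nu_ng=n^{-1}\sum_ig(X_i)-\int gf,\qquad D(\psi)=U_n\psi-E\psi(X_1-X_2)-2\nu_n(\psi*f).$$

We use three standard inequalities. Bernstein's inequality gives

$$\|\nu_ng\|_{(p)}\le C_p\Big\{\Big(n^{-1}\int g^2f\Big)^{1/2}+n^{-1}\|g\|_\infty\Big\}.\tag{5.1}$$

The inequality of Giné, Latała and Zinn (2000, Sect. 3) for bounded degenerate $U$-statistics gives

$$\|D(\psi)\|_{(p)}\le C_p\big[n^{-1}\{E\psi(X_1-X_2)^2\}^{1/2}+n^{-3/2}\|\psi\|_\infty\big].\tag{5.2}$$

Finally, let $F$ be a continuous process on a set of symmetric matrices of diameter $\delta$, with $\|F(x)-F(y)\|_{(p)}\le\sigma\|x-y\|$ and $p>d(d+1)/2$. Chaining (van der Vaart and Wellner 1996, Corollary 2.2.5) gives

$$\big\|\sup_{x,y}|F(x)-F(y)|\big\|_{(p)}\le C_p\sigma\delta .\tag{5.3}$$

Let $\mathcal H_m=\{H\in\mathcal P:M(H)\le m\}$. We consider only values of $m$ for which this set is nonempty. The Fourier splittings in the first lemma are those behind the inequalities of Nash (1958) and Brezis and Gallouet (1980).

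**Lemma 5.1** (i) *For all $H\in\mathcal P$,*

$$M(H)\asymp B(H)+V(H),\qquad cn^{-2r/(d+2r)}\le M(H)\le V(H)+C .$$

*In particular $v(H)\ge c/(nm)$ on $\mathcal H_m$, and $(nm)^{-1/2}\le C\varepsilon_n$.*

(ii) *There is $c_0\in(0,1)$ with the following property. If $m\le c_0$, there is $H_*\in\mathcal P$ such that $B(H_*)\le Cm$ and $H\le H_*$ for all $H\in\mathcal H_m$. Put*

$$\kappa=nm\,v(H_*),\qquad S=(2\pi)^{-d}\int_{t^TH_*t\le1}|\tilde f(t)|\,dt .$$

*Then*

$$\kappa\ge c,\qquad (nm)^{-1/2}\le C\varepsilon_n\kappa^{-r/(d+2r)},\qquad S\le C\varepsilon_n^2\,nm\,\kappa^{-1/2}.\tag{5.4}$$

*Proof of Lemma 5.1.* We have $|\tilde f|\le1$ and $\int|\tilde f|^2=(2\pi)^d$. For small $c$, the ellipsoid $\{t^THt\le cv(H)^{2/d}\}$ has volume at most $(2\pi)^d/2$. Hence

$$B(H)\ge c\min\{1,v(H)^{2r/d}\}.\tag{5.5}$$

It follows that $B+V\ge cn^{-2r/(d+2r)}$. The last term of (2.1) is at most $C/n$ in modulus, and $B\le1$. This proves (i).

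For (ii), choose $\beta=Cm$ so that $B\le\beta$ on $\mathcal H_m$, and take $c_0$ so small that $\beta<1$. The set $\mathcal U=\{u\in\mathbb R^d:B(uu^T)\le\beta\}$ is a closed neighbourhood of zero. It is bounded, because $B(uu^T)\to1$ along any sequence with $|u|\to\infty$ and $u/|u|$ convergent.

Choose $u_1,\dots,u_d\in\mathcal U$ to maximize $|\det(u_1,\dots,u_d)|$. By Cramer's rule, each $u\in\mathcal U$ is a combination of these vectors with coefficients in $[-1,1]$. Thus $uu^T\le d\sum u_iu_i^T$. Any $H\in\mathcal H_m$ is a sum of $d$ matrices $uu^T$, and by monotonicity each such $u$ lies in $\mathcal U$. Therefore $H\le H_*=d^2\sum u_iu_i^T$. Subadditivity gives $B(H_*)\le d^{3r}\beta$.

Write $w=v(H_*)$. Since $w\ge v(H)\ge c/(nm)$ on $\mathcal H_m$, we have $\kappa\ge c$. If $c_0$ is small, (5.5) gives $w\le Cm^{d/(2r)}$. Hence $nm\ge cn^{d/(d+2r)}\kappa^{2r/(d+2r)}$, which implies the second part of (5.4).

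For the third part, split the integral defining $S$ at $t^TH_*t=\delta^2$, where $\delta=n^{-1/(d+2r)}$. Use $|\tilde f|\le1$ on the inner region and the Cauchy–Schwarz inequality on the outer one:

$$S\le C\delta^dw^{-1}+CB(H_*)^{1/2}\Big(w^{-1}\int_{\delta<|x|\le1}|x|^{-2r}dx\Big)^{1/2}.$$

The last integral is $O(\delta^{d-2r})$, $O(\log n)$ or $O(1)$, according as $d<2r$, $d=2r$ or $d>2r$. In each case it is at most $Cn\varepsilon_n^4$. Also $\delta^d\le\varepsilon_n^2$. Thus $S\le C\varepsilon_n^2nm(\kappa^{-1}+\kappa^{-1/2})$. ∎

Next we divide $\mathcal P$ into cells. The metric

$$\Delta(H,H')=\inf\{s\ge0:e^{-s}H\le H'\le e^sH\}$$

is invariant under linear changes of coordinates. Let $\mathcal N$ be a maximal set whose points are at least $\log2$ apart. The cells $[\Sigma]=\{H:\Sigma/2\le H\le2\Sigma\}$, for $\Sigma\in\mathcal N$, cover $\mathcal P$.

Let $\phi_\Sigma$ be the $N(0,8\Sigma)$ density. From now on $J$ denotes either $K$ or $K*K$. By (3.1), $|J(x)|+|\nabla J(x)|\le Ce^{-|x|^2/6}$. Reducing to $\Sigma=I$, we find that for $H,H'\in[\Sigma]$,

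$$|J_H|\le C\phi_\Sigma,\qquad |J_H-J_{H'}|\le C\|\Sigma^{-1/2}(H-H')\Sigma^{-1/2}\|\,\phi_\Sigma .\tag{5.6}$$

Let $F(\psi)$ be either $D(\psi)$ or $\nu_n(\psi*b)$, where $b\in L^2$. Both are linear in $\psi$, so (5.3) and (5.6) give

$$\big\|\sup_{H\in[\Sigma]}|F(J_H)|\big\|_{(p)}\le C_p\sup\{\|F(\psi)\|_{(p)}:\psi\text{ even},\ |\psi|\le\phi_\Sigma\}.\tag{5.7}$$

Put $d_*=d(d+1)$, $p_0=8d_*+3$ and

$$a_\Sigma(b)=v(\Sigma)^{1/2}\,\big\|\phi_\Sigma*|b|\big\|_\infty .$$

By the Cauchy–Schwarz inequality, $a_\Sigma(b)\le C\|b\|_2$ for every $\Sigma\in\mathcal P$.

**Lemma 5.2** (i) *If $m\le c_0$, at most $C\kappa^{2d_*}$ cells meet $\mathcal H_m$.*

(ii) *For every $b\in L^2$, $\ \sum_{\Sigma\in\mathcal N}a_\Sigma(b)^{p_0}\le C\|b\|_2^{p_0}$.*

*Proof of Lemma 5.2.* For $x\ge1$, a $\Delta$-ball of radius $\log x$ contains at most $Cx^{d_*}$ points of $\mathcal N$. To see this, move its centre to $I$. The points then have eigenvalues in $[x^{-1},x]$, so they are at least $1/(2x)$ apart in norm. Now compare volumes in dimension $d_*/2$.

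If $H\in\mathcal H_m$, the eigenvalues of $H_*^{-1}H$ are at most 1 and have product at least $c\kappa^{-2}$. Hence $\Delta(H,H_*)\le\log(C\kappa^2)$, and (i) follows.

For (ii), assume $\|b\|_2=1$, and let $e_{\Sigma,x}=\phi_\Sigma(\cdot-x)/\|\phi_\Sigma\|_2$. Then $a_\Sigma(b)$ is a fixed multiple of $a'_\Sigma=\sup_x\langle|b|,e_{\Sigma,x}\rangle\le1$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then

$$0\le\langle e_{\Sigma,x},e_{\Sigma',x'}\rangle\le\prod_i\Big(\frac{2\lambda_i^{1/2}}{1+\lambda_i}\Big)^{1/2}\le2^{1/2}e^{-\Delta(\Sigma,\Sigma')/4}.$$

Let $0<\tau<1$. Suppose that $l$ points of $\mathcal N$ have $a'_\Sigma>\tau$ and are at least $\log(64\tau^{-8})$ apart. For each of them choose $e_i=e_{\Sigma,x}$ with $\langle|b|,e_i\rangle>\tau$. Then

$$l^2\tau^2\le\Big\|\sum_ie_i\Big\|_2^2\le l+l^2\tau^2/2,$$

so $l\le2\tau^{-2}$. Take a maximal such set, and apply the count for balls around its points. This gives $\#\{\Sigma:a'_\Sigma>\tau\}\le C\tau^{-2-8d_*}$. Summing over dyadic $\tau$ proves (ii). ∎

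However small its volume, a sufficiently thin kernel can cover a given pair of observations when $d\ge2$. The next lemma limits the number of pairs covered at once.

**Lemma 5.3** *Let $\Sigma\in\mathcal N$ and let $l\ge1$ be an integer. Outside an event of probability at most $\{Cn^4a_\Sigma(f)v(\Sigma)^{1/2}\}^l$, we have $|U_nJ_H|\le C_lV(H)/n$ for all $H\in[\Sigma]$ and both choices of $J$.*

*Proof of Lemma 5.3.* Join $i$ and $j$ by an edge if $\phi_\Sigma(X_i-X_j)\ge n^{-2}\phi_\Sigma(0)$. By Markov's inequality, the conditional probability of this given $X_j$ is at most $\pi=Cn^2a_\Sigma(f)v(\Sigma)^{1/2}$. Removing leaves one at a time shows that a given forest with $l$ edges is present with probability at most $\pi^l$. There are at most $n^{2l}$ such forests.

If none is present, the graph has fewer than $2l$ nonisolated vertices, and so at most $2l^2$ edges. Then $U_n\phi_\Sigma\le C_ln^{-2}\phi_\Sigma(0)$. Now use (5.6). ∎

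Write $T_J(H)=\nu_n(J_H*f)$ and $D_J(H)=D(J_H)$.

**Lemma 5.4** *For each $m$ there is a bounded function $f_1$, the same for both choices of $J$, such that*

$$\big\|\sup_{H\in\mathcal H_m}|T_J(H)-\nu_nf_1|\big\|_{(p)}\le C_p\varepsilon_nm .$$

*Proof of Lemma 5.4.* If $m\le c_0$, put $q(t)=t^TH_*t$ and define $f_1$ by $\tilde f_1=\tilde f\,1\{q\le1\}$. If $m>c_0$, put $f_1=0$ and $S=0$. In both cases $\|f_1\|_\infty\le S$, and $b=f-f_1$ satisfies $\|b\|_2^2\le Cm$.

Suppose that $\|g\|_2^2\le Cm$. Then

$$\int g^2f\le S\|g\|_2^2+\|g\|_\infty\|g\|_2\|b\|_2\le Cm(S+\|g\|_\infty),$$

and (5.1) gives

$$\|\nu_ng\|_{(p)}\le C_pm(y^{1/2}+y),\qquad y=(S+\|g\|_\infty)/(nm).\tag{5.8}$$

We apply this to the two terms of

$$T_J(H)-\nu_nf_1=\nu_n(J_H*b)+\nu_n(J_H*f_1-f_1).$$

For the first term, let $[\Sigma]$ meet $\mathcal H_m$, and put $\alpha_\Sigma=m^{-1/2}a_\Sigma(b)\le C$. If $|\psi|\le\phi_\Sigma$, then $g=\psi*b$ satisfies $\|g\|_2^2\le Cm$ and

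$$\|g\|_\infty\le a_\Sigma(b)v(\Sigma)^{-1/2}\le C\alpha_\Sigma n^{1/2}m\le C\alpha_\Sigma\varepsilon_n^2nm .$$

By (5.4), (5.7) and (5.8),

$$E\sup_{H\in[\Sigma]}|\nu_n(J_H*b)|^p\le C_p(\varepsilon_nm)^p\big(\kappa^{-p/4}+\alpha_\Sigma^{p/2}\big),$$

where the term in $\kappa$ is absent if $m>c_0$. For $p\ge2p_0$, Lemma 5.2 bounds the sum over all these cells by $C_p(\varepsilon_nm)^p$.

The second term vanishes unless $m\le c_0$. Write $\tilde J_H(t)=\chi(t^THt)$, where $\chi(s)=\int\cos(s^{1/2}x_1)J(x)\,dx$. This formula extends the definition of $J_H*f_1$ to semidefinite $H$. The function $\chi$ has bounded derivatives of all orders on $[0,\infty)$. By (3.2), $|\chi'(s)|\le Cs^{r/2-1}$ on $[0,1]$.

For distinct $H,H'$ between $0$ and $H_*$, set

$$g=(J_H-J_{H'})*f_1\big/\|H_*^{-1/2}(H-H')H_*^{-1/2}\| .$$

Then $|\tilde g|\le Cq^{r/2}|\tilde f|\,1\{q\le1\}$. Hence $\|g\|_2^2\le CB(H_*)\le Cm$ and $\|g\|_\infty\le CS$. By (5.4) and (5.8), $\|\nu_ng\|_{(p)}\le C_p\varepsilon_nm$. The matrix $H_*^{-1/2}HH_*^{-1/2}$ ranges over a set of diameter 1, and the second term is zero at $H=0$. An application of (5.3) completes the proof. ∎

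**Lemma 5.5** *For each $m$, $\ \big\|\sup_{H\in\mathcal H_m}|D_J(H)|\big\|_{(p)}\le C_p\varepsilon_nm$.*

*Proof of Lemma 5.5.* The density of $X_1-X_2$ is at most $R(f)=1$. So $|\psi|\le\phi_\Sigma$ implies $E\psi(X_1-X_2)^2\le C/v(\Sigma)$. For a cell meeting $\mathcal H_m$, (5.2) and (5.7) give

$$\big\|\sup_{H\in[\Sigma]}|D_J(H)|\big\|_{(p)}\le C_pm\{(nm)^{-1/2}+n^{-1/2}\}.\tag{5.9}$$

If $m\le c_0$, the right side is at most $C_p\varepsilon_nm\kappa^{-r/(d+2r)}$, by (5.4). Summing $p$th powers over the $C\kappa^{2d_*}$ cells proves the lemma for large $p$.

Now let $m>c_0$. By Lemma 5.2(ii), at most $Cn^{6p_0}$ cells have $a_\Sigma(f)>n^{-6}$. For $p\ge24p_0$, (5.9) shows that those which meet $\mathcal H_m$ contribute at most $C_pmn^{-1/4}$.

On the other cells meeting $\mathcal H_m$,

$$|D_J(H)-U_nJ_H|\le3\|J_H*f\|_\infty\le Cn^{-6}(nm)^{1/2}\le Cm/n .$$

If $v(\Sigma)>n$, then also $|U_nJ_H|\le C/n\le Cm/n$. To the remaining cells apply Lemma 5.3. By Lemma 5.2(ii), their exceptional probabilities sum to at most $C_ln^{9l/2-6(l-p_0)}$. For a suitable $l=l(p)$ this is at most $C_pn^{-2p}$. Off the exceptional events $|U_nJ_H|\le C_pm/n$, and on them $|U_nJ_H|\le C/v(H)\le Cnm$. These cells therefore contribute at most $C_pm/n$. ∎

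### 5.2 Proof of Theorem 3.1

From (2.1) and (2.2),

$$\mathrm{ISE}-M=2(T_{K*K}-T_K)-2n^{-1}T_{K*K}+(1-n^{-1})D_{K*K},$$

$$\mathrm{CV}-\mathrm{ISE}=-1-2T_K-2D_K .$$

On $\mathcal H_m$ we have $n^{-1}|T_{K*K}(H)|\le Cn^{-1}v(H)^{-1/2}\le C\varepsilon_nm$. Put $Z=\mathrm{CV}-M$ and

$$\Xi_m=\sup_{H\in\mathcal H_m}|\mathrm{ISE}(H)-M(H)|+\sup_{H,H'\in\mathcal H_m}|Z(H)-Z(H')| .$$

The term $\nu_nf_1$ cancels in both suprema, so Lemmas 5.4 and 5.5 give

$$\|\Xi_m\|_{(p)}\le C_p\varepsilon_nm .\tag{5.10}$$

Very small bandwidths need a further bound. Apply Lemma 5.3 with $l=p_0$, and sum over cells by Lemma 5.2(ii). For each $w>0$, outside an event of probability at most $C(n^8w)^{p_0/2}$,

$$\min\{\mathrm{CV}(H),R(\hat f_H)\}\ge V(H)/2\quad\text{whenever }v(H)\le w.\tag{5.11}$$

We can now show that some bandwidth passes the check. Since $|\mathrm{CV}(H)|\le C/v(H)$, letting $w\to0$ in (5.11) shows that CV is almost surely bounded below. Also $v(sH)\mathrm{CV}(sH)\to R(K)-2K(0)<0$ as $s\to\infty$, so $\inf_{\mathcal C}\mathrm{CV}<0$. Along a minimizing sequence, $V$ therefore stays away from zero. Its members eventually satisfy (2.3), even with $\varepsilon_n$ replaced by any smaller positive number. The sequence may be taken from a fixed countable dense subset of $\mathcal C$, which gives a measurable choice.

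Lemma 5.1 gives $m_0\ge1/n$. Since $M(sH)\to1$ as $s\to\infty$, we also have $m_0\le1$. Fix $H^\circ\in\mathcal C$ with $M(H^\circ)\le(1+\varepsilon_n)m_0$. If $m\ge2m_0$ and $H\in\mathcal H_m$ passes the check, then

$$M(H)-M(H^\circ)\le\Xi_m+C\varepsilon_nm .\tag{5.12}$$

For $j\ge3$ put $m_j=2^jm_0$. Let $\mathcal B_j$ be the event that some $H\in\mathcal C$ with $m_j/2<M(H)\le m_j$ either passes the check or has $\mathrm{ISE}(H)<m_0$. In both cases $\Xi_{m_j}\ge m_j/8$, by (5.12) and the definition of $\Xi_m$. Hence $P(\mathcal B_j)\le C_p\varepsilon_n^p$.

There is a second bound. If $m_j$ exceeds a large constant, every such $H$ has $V(H)\ge m_j/4\ge8$, and so $v(H)\le C/m_j$. When (5.11) holds with $w=C/m_j$, this $H$ fails the check. It also has $R(\hat f_H)\ge4$, so that $\mathrm{ISE}(H)\ge1\ge m_0$. Since $p_0\ge8$ and probabilities are at most 1, we obtain $P(\mathcal B_j)\le C(n^8/m_j)^4$ for all $j\ge3$.

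Taking the geometric mean of the two bounds,

$$\sum_{j\ge3}nm_jP(\mathcal B_j)\le C_p\varepsilon_n^{p/2}n^{17}m_0^{-1}\le C_p\varepsilon_n^{p/2}n^{19}m_0 .$$

Here $p$ is arbitrary and $\varepsilon_n$ decreases polynomially. With $\mathcal B=\bigcup_j\mathcal B_j$, it follows that for every $p$,

$$\sum_{j\ge3}nm_jP(\mathcal B_j)\le C_p\varepsilon_n^pm_0,\qquad P(\mathcal B)\le C_p\varepsilon_n^p .\tag{5.13}$$

Off $\mathcal B$ we have $\hat H\in\mathcal H_{4m_0}$. Writing $\Xi=\Xi_{4m_0}$ and using (5.12),

$$M(\hat H)\le m_0+\Xi+C\varepsilon_nm_0,\qquad m_0-\Xi\le\inf_{\mathcal C}\mathrm{ISE}\le\mathrm{ISE}(\hat H)\le m_0+2\Xi+C\varepsilon_nm_0 .\tag{5.14}$$

On $\mathcal B$ we have $M(\hat H)\le\sum_jm_j1_{\mathcal B_j}$. For every $H$, $\mathrm{ISE}(H)\le2nV(H)+2\le CnM(H)$. Results (3.3) and (3.4) now follow from (5.10), (5.13) and (5.14).

Finally, suppose that $x\le\varepsilon_n^{-1}$ exceeds a large constant. Off $\mathcal B$, (5.14) shows that the event in (3.5) requires $\Xi>x\varepsilon_nm_0/12$. Markov's inequality and (5.13) give (3.5). For smaller $x$ it holds on increasing $C_p$. ∎

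### 5.3 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1. For the lower bound we construct a density with two optimal bandwidths, and then perturb it. That $M$ can have several local minima was observed by Marron and Wand (1992). Testing arguments for bandwidth selection go back to work of Hall and Marron; see their 1991 paper. We no longer assume $R(f)=1$. The relation $M\asymp B+V$ remains valid by scaling.

*Step 1: a base density.* Take a density which is the square of a function whose Fourier transform is smooth, nonnegative, radial and supported in $|t|\le1/2$. Convolve it with the Cauchy density, proportional to $(1+|x|^2)^{-(d+1)/2}$, and call the result $\zeta$. Then $\zeta$ is radial, $\zeta(x)\asymp(1+|x|)^{-d-1}$, $\tilde\zeta\ge0$, and $\tilde\zeta(t)=0$ for $|t|\ge1$.

If $d<2r$, put $N=n$, $s=1$ and $f_0=\zeta$. Otherwise let $N$ be a large constant, to be chosen below. Put $j_n=1$ if $d>2r$, and $j_n=\lfloor(4d)^{-1}\log_2n\rfloor$ if $d=2r$. Define

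$$s=(Nj_n/n)^{1/2},\qquad f_0(x)=sj_n^{-1}\sum_{j=0}^{j_n-1}\zeta(2^{-j}x)+\pi_nn^{-d}\zeta(x/n),$$

where $\pi_n$ makes the integral equal to 1. The first part has mass tending to zero, so $\pi_n\to1$.

In every case $\tilde f_0$ is radial and supported in the unit ball. For large $n$, with constants independent of $N$,

$$cs\zeta\le f_0\le Cs,\qquad\int|t|^{2r}|\tilde f_0|^2\asymp N/n .\tag{5.15}$$

Only the last relation for $d=2r$ needs comment. There the functions $|t|^r2^{jd}\tilde\zeta(2^jt)$ all have the same norm. Their inner products are nonnegative and are $O(2^{-d|j-j'|})$, so the squared norm of their sum is of order $j_n$.

Put $h=N^{-1/(d+2r)}$ and $m=(nh^d)^{-1}=h^{2r}N/n$. Let $A$ be the function $M$ for the density $f_0$. If $x$ is a leading unit eigenvector of $H$ and $|t|\le1$, then $\min(1,t^THt)\ge\min(1,\|H\|)(t^Tx)^2$. By (5.15) and radial symmetry,

$$A(h^2I)\le C_0m,\qquad A(H)\ge cmh^{-2r}\min(1,\|H\|)^r+cV(H).\tag{5.16}$$

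*Step 2: a tie.* We shall choose, in this order, a small $\eta\le1/10$, the constant $\Lambda=C_0/\eta$, a large $\Omega>2$, and a large $\Lambda'>\Lambda$. After that we make $h$ small by taking $N$ large.

Put $\omega=\Omega/h$ and

$$u(x)=2^{1/2}\zeta(x)\cos(\omega x_1)/\|\zeta\|_2,\qquad f_\theta=f_0+\theta u .$$

Then $\|u\|_2=1$, $\int u=0$, and $\tilde u$ and $\tilde f_0$ have disjoint supports. Since $m\le h^{2r}s^2$, for small $h$ the function $f_\theta$ is a density with $f_0/2\le f_\theta\le2f_0$ whenever $\theta^2\le4\Lambda'm$. Its risk function is exactly

$$M_\theta(H)=A(H)+\theta^2e(H),\qquad e(H)=R(K_H*u-u)-n^{-1}R(K_H*u),$$

and $|e|\le C$.

Let $\theta>0$ with $\Lambda m\le\theta^2\le\Lambda'm$. Any $H$ with $M_\theta(H)\le M_\theta(h^2I)$ has $A(H)\le C\theta^2$. By (5.16), for small $h$ all these matrices lie in one compact subset of $\mathcal P$, on which $\|H\|\le h$. In particular, minimizers exist.

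Put $z(H)=k(\omega H_{11}^{1/2})$, and let $e_1$ be the first coordinate vector. The function $k$ is Lipschitz, and $\tilde u$ is supported within distance 1 of $\pm\omega e_1$. On that support $|\tilde K_H-z(H)|\le C\|H\|^{1/2}$. Thus for small $h$, large $n$ and $\|H\|\le h$,

$$|e(H)-\{1-z(H)\}^2|\le\eta/10,\qquad|\langle K_H*u,u\rangle-z(H)|\le\eta/10 .\tag{5.17}$$

A minimizer with $z\le2\eta$ has $e\ge1-5\eta\ge1/2$, and so has risk at least $\theta^2/2$. On the other hand, the risk is below $\theta^2/2$ at any matrix $H'$ with

$$\|H'\|\le h,\qquad z(H')=1/2,\qquad A(H')\le\theta^2/5 .\tag{5.18}$$

So if (5.18) can be satisfied, every minimizer has $z>2\eta$.

Let $y_*$ be the smallest root of $k(y)=1/2$, and let $y_\eta$ be the largest root of $k(y)=\eta$. Since $\nabla K$ is integrable, $yk(y)\to0$ as $y\to\infty$. Consequently $\eta y_\eta\to0$ as $\eta\to0$. We require $\Omega\ge y_*$ and $|k(\Omega)|\le\eta$, so that $e(h^2I)\le1+3\eta$. We now establish three facts.

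(a) *No minimizer has $\eta\le z\le2\eta$.* Suppose that $H$ does. Comparison with $h^2I$ gives $A(H)\le C_0m+8\eta\theta^2\le9\eta\theta^2$. Put $\lambda=y_*/(\omega H_{11}^{1/2})$, which lies in $[y_*/y_\eta,1)$, and let

$$H'=H-(1-\lambda^2)He_1e_1^TH/H_{11}.$$

Then $0<H'\le H$, $v(H')=\lambda v(H)$ and $z(H')=1/2$. Since $A\asymp B+V$ and $B$ is increasing,

$$A(H')\le C\lambda^{-1}A(H)\le C\eta y_\eta\theta^2 .$$

For small $\eta$ this gives (5.18), a contradiction.

(b) *If $\theta^2=\Lambda m$, every minimizer has $z<\eta$.* A minimizer has $A(H)\le C\Lambda m$, so $\|H\|\le C_\eta h^2$ by (5.16). If $z(H)\ge\eta$, then $H_{11}^{1/2}\le y_\eta h/\Omega$, and Hadamard's inequality gives $v(H)\le C_\eta h^d/\Omega$. Thus $A(H)\ge c_\eta\Omega m$, which is impossible for large $\Omega$.

(c) *If $\theta^2=\Lambda'm$, every minimizer has $z>2\eta$.* The matrix $H'=(y_*/\omega)^2I$ has $A(H')\le C\Omega^dm$. It satisfies (5.18) when $\Lambda'$ is large.

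By compactness, the set of $\theta$ having a minimizer with $z\le\eta$ is closed. So is the set having a minimizer with $z\ge2\eta$. By (a)–(c), these sets are nonempty and cover an interval, so they intersect. Fix $\theta$ in the intersection, with corresponding minimizers $H_1$ and $H_2$. From (5.17),

$$e(H_1)-e(H_2)\ge\eta,\qquad\langle(K_{H_2}-K_{H_1})*u,u\rangle\ge\eta/2 .\tag{5.19}$$

*Step 3: breaking the tie.* All the constants above are now fixed. We have $\theta^2\asymp m$, and $s/(nm)=sh^d\asymp\varepsilon_n^2$ in each of the three ranges of $d$. For a large constant $\xi$, put $\gamma=\xi(s/n)^{1/2}$. Then $\gamma=o(\theta)$ and $\theta\gamma\asymp\xi\varepsilon_nm$. Subscripts $\pm$ will refer to the densities $f_{\theta\pm\gamma}$.

For every $H$, the optimality of $H_1$ and $H_2$, together with (5.19), gives

$$\sum_\pm\{M_\pm(H)-\inf M_\pm\}\ge M_+(H)+M_-(H)-M_+(H_2)-M_-(H_1)\ge2\eta\theta\gamma-C\gamma^2 .\tag{5.20}$$

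For the loss, note that $\mathrm{ISE}_\pm(H)=\mathrm{ISE}_\theta(H)\mp2\gamma\langle\hat f_H-f_\theta,u\rangle+\gamma^2$. The same comparison gives, for every sample and every $H$,

$$\sum_\pm\{\mathrm{ISE}_\pm(H)-\inf\mathrm{ISE}_\pm\}\ge2\gamma W-Y,\tag{5.21}$$

where

$$W=\langle\hat f_{H_2}-\hat f_{H_1},u\rangle,\qquad Y=\sum_{i=1}^2\{\mathrm{ISE}_\theta(H_i)-\inf\mathrm{ISE}_\theta\}\ge0 .$$

Draw the sample from $f_\theta$. By (3.4), $EY\le C\varepsilon_nm$. By (5.19) and (5.15), $EW\ge\eta\theta/2$ and $\operatorname{var}W\le Cs/n=o(\theta^2)$. We may therefore fix $\xi$ so that, for large $n$, the right sides of (5.20) and (5.21) both exceed $\varepsilon_nm$ with probability at least $1/2$.

Let $\mathcal L_\pm$ be the likelihood ratios of the sample under $f_{\theta\pm\gamma}$ relative to $f_\theta$. Then

$$E\log(1/\mathcal L_\pm)\le n\gamma^2\int u^2/f_{\theta\pm\gamma}\le Cn\gamma^2/s=C\xi^2 .$$

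Also $E(\log\mathcal L_\pm)_+\le1$. By Markov's inequality there is $c_1>0$ such that $\min(\mathcal L_+,\mathcal L_-)\ge c_1$ with probability at least $3/4$.

Both events occur together with probability at least $1/4$. Hence, for any selector and either criterion, the two expected excess errors under $f_{\theta+\gamma}$ and $f_{\theta-\gamma}$ sum to at least $c_1\varepsilon_nm/4$. Since $\inf M_\pm\le M_\pm(h^2I)\le Cm$, the theorem follows. ∎

### 5.4 Proof of Theorem 4.1

Constants may now depend on $f$. Put $s_n=n^{-2/(d+2r)}$. By dominated convergence, uniformly for $Q$ in compact subsets of $\mathcal P$,

$$s_n^{-r}M(s_nQ)\to R(K)(\det Q)^{-1/2}+c_K^2(2\pi)^{-d}\int(t^TQt)^r|\tilde f(t)|^2dt .$$

The limit is strictly convex and has a unique minimizer $Q_0$. Also $m_0\asymp s_n^r$.

Because $|\tilde f|\ge1/2$ near zero, $B(H)\ge c\min(1,\|H\|)^r$. Together with Lemma 5.1, this confines $s_n^{-1}\mathcal H_{4m_0}$ to a fixed compact subset of $\mathcal P$ for large $n$. Thus $H_0$ exists, and $M(H)/m_0\to1$ implies $H/s_n\to Q_0$.

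The function $w(s)=\{1-k(s^{1/2})\}^2$ satisfies $|w''(s)|\le Cs^{r-2}$, and $k(s^{1/2})^2$ has a bounded second derivative. By (2.1), the second derivatives of $s_n^{-r}M(s_nQ)$ are therefore bounded near $Q_0$, uniformly in $n$. Taylor expansion about $H_0$ and (4.2) give

$$M(\check H)-m_0=o_p(\varepsilon_nm_0).$$

Choose a random $H'$ with $\mathrm{CV}(H')\le\inf\mathrm{CV}+n^{-1}V(H')$, as Sect. 5.2 allows. By (3.3), $M(H')/m_0\to1$ in probability. Hence both $\check H/s_n$ and $H'/s_n$ tend to $Q_0$ in probability.

For $Q$ in a small fixed ball about $Q_0$, the matrix $s_nQ$ lies in $\mathcal H_{4m_0}\cap[s_nQ_0]$ when $n$ is large. The increment bounds for a single cell, in the proofs of Lemmas 5.4 and 5.5, did not require its centre to belong to $\mathcal N$. Apply them with $m=4m_0$, noting that $H_*\ge s_nQ_0$. On this ball they give

$$\|Z(s_nQ)-Z(s_nQ')\|_{(p)}\le C_p\varepsilon_nm_0\|Q-Q'\| .$$

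Using (5.3) on balls of arbitrarily small radius, we conclude that $Z(\check H)-Z(H')=o_p(\varepsilon_nm_0)$. Therefore

$$\mathrm{CV}(\check H)-\inf\mathrm{CV}\le M(\check H)-m_0+|Z(\check H)-Z(H')|+n^{-1}V(H')=o_p(\varepsilon_nm_0).$$

Since $V(\check H)/m_0$ tends in probability to a positive constant, (2.3) holds with probability tending to one. ∎

## References

Birgé, L.: Model selection for density estimation with $L_2$-loss. Probab. Theory Relat. Fields **158**, 533–574 (2014)

Bowman, A.W.: An alternative method of cross-validation for the smoothing of density estimates. Biometrika **71**, 353–360 (1984)

Brezis, H., Gallouet, T.: Nonlinear Schrödinger evolution equations. Nonlinear Anal. **4**, 677–681 (1980)

Devroye, L., Lugosi, G.: A universally acceptable smoothing factor for kernel density estimates. Ann. Stat. **24**, 2499–2512 (1996)

Duong, T., Hazelton, M.L.: Cross-validation bandwidth matrices for multivariate kernel density estimation. Scand. J. Stat. **32**, 485–506 (2005)

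Giné, E., Latała, R., Zinn, J.: Exponential and moment inequalities for U-statistics. In: High dimensional probability II, pp. 13–38. Boston: Birkhäuser 2000

Goldenshluger, A., Lepski, O.: Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Stat. **39**, 1608–1632 (2011)

Hall, P., Marron, J.S.: Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. Probab. Theory Relat. Fields **74**, 567–581 (1987)

Hall, P., Marron, J.S.: Lower bounds for bandwidth selection in density estimation. Probab. Theory Relat. Fields **90**, 149–173 (1991)

Hall, P., Marron, J.S., Park, B.U.: Smoothed cross-validation. Probab. Theory Relat. Fields **92**, 1–20 (1992)

Lacour, C., Massart, P., Rivoirard, V.: Estimator selection: a new method with applications to kernel density estimation. Sankhyā A **79**, 298–335 (2017)

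Lerasle, M., Magalhães, N., Reynaud-Bouret, P.: Optimal kernel selection for density estimation. In: High dimensional probability VII, pp. 425–460. Cham: Birkhäuser 2016

Loader, C.R.: Bandwidth selection: classical or plug-in? Ann. Stat. **27**, 415–438 (1999)

Marron, J.S., Wand, M.P.: Exact mean integrated squared error. Ann. Stat. **20**, 712–736 (1992)

Massart, P.: Concentration inequalities and model selection. Berlin: Springer 2007

Nash, J.: Continuity of solutions of parabolic and elliptic equations. Am. J. Math. **80**, 931–954 (1958)

Nolan, D., Pollard, D.: U-processes: rates of convergence. Ann. Stat. **15**, 780–799 (1987)

Rudemo, M.: Empirical choice of histograms and kernel density estimators. Scand. J. Stat. **9**, 65–78 (1982)

Sain, S.R., Baggerly, K.A., Scott, D.W.: Cross-validation of multivariate densities. J. Am. Stat. Assoc. **89**, 807–817 (1994)

Stone, C.J.: An asymptotically optimal window selection rule for kernel density estimates. Ann. Stat. **12**, 1285–1297 (1984)

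van der Vaart, A.W., Wellner, J.A.: Weak convergence and empirical processes. New York: Springer 1996

Wegkamp, M.H.: Quasi-universal bandwidth selection for kernel density estimators. Can. J. Stat. **27**, 409–420 (1999)
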